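# When Does Federated Domain Adaptation Align Its Clients? A Sharp Two-Thirds Law for Shifted Periodic Targets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The personalized federated learning method PFL-DA trains one encoder per client together with a shared decoder. Its motivating example is a family of phase-shifted sine waves. We ask how far the clients' targets may depart from sine waves before the training objective acquires spurious local minima. For shift encoders, squared loss and uniform inputs on a torus, we find the exact worst-case answer. If each client's fundamental harmonic carries more than two-thirds of the energy of its derivative in every direction, the objective has exactly one local minimum up to a common shift. The number of clients and the dimension are arbitrary, and the clients need not share a waveform. The constant two-thirds cannot be lowered for any number of clients above two. Above the threshold, with a trigonometric decoder and small diminishing stepsizes, PFL-DA converges to the global minimum from almost every initialization.

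**KEYWORDS:** Concept shift; Covariate shift; Curve alignment; Nonconvex landscape; Synchronization

## 1. Introduction

Connected devices often record periodic signals, such as the vibration of a motor. Federated learning (FL) lets them fit a joint model without pooling their records (McMahan et al. 2017). However, the signals rarely agree. Devices start at different phases, which is a covariate shift. They also have their own amplitudes and distortions, which is a concept shift.

Shi and Kontar (2023) proposed `PFL-DA` to handle both. Private encoders absorb the covariate shift, a shared decoder learns the common pattern, and personalized decoders are shrunk toward the shared one. Their central example consists of sine waves with random phases. A global model averages these waves to zero, whereas the optimum of `PFL-DA` aligns them.

That example describes a global optimum, but their convergence theorem only guarantees approximate stationarity. Moreover, measured waveforms contain overtones. This raises a natural question: *how much distortion can the clients have before `PFL-DA` can get stuck without aligning them?*

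The answer is governed by the energy of each signal's slope. An overtone with an arbitrarily small share of the signal's own energy can create a local minimum whose shared decoder is nearly zero. At such a point, `PFL-DA` reproduces the failure it was designed to avoid.

For shift encoders, squared loss and uniform periodic inputs, our contributions are as follows:

- We prove that the local minimum is unique up to a common shift when every client's fundamental carries more than two-thirds of its slope energy. Each client can check this condition alone.
- We show that two-thirds is the best constant in every dimension and for every number of clients above two, even without concept shift.
- Under the same condition, we prove global convergence from almost every initialization for trigonometric decoders and small diminishing stepsizes. Any fixed number of local steps is allowed.
- For more distorted targets with nonzero fundamentals, we find the worst-case threshold for a decoder penalty to restore uniqueness.

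Section 1.1 reviews related work, and Section 2 describes the model. Section 3 states the results. Section 4 applies them to several waveforms, and Section 5 concludes. All proofs are in the supplementary materials at the end of the article.

### 1.1. Related Work

*Personalized modeling.* Pillutla et al. (2022) and Chen et al. (2023) give stationarity rates for nonconvex models with shared and personal parameters. Such rates do not distinguish aligned from misaligned solutions. Collins et al. (2021) prove recovery of a shared representation in a linear model.

*Curve alignment.* Eliminating the decoder from our objective gives a classical registration criterion (Gamboa, Loubes, and Maza 2007; Bigot and Gendre 2013). Those works study the statistical accuracy of its minimizer under identifiability constraints. We study all of its local minimizers.

*Synchronization.* For pure sines, the reduced objective is a Kuramoto energy, which is known to have no spurious minima. Boumal (2016) treats noisy couplings involving only the first harmonic. The closest results concern general couplings on the circle. Criscitiello et al. (2024) prove synchronization under a monotonicity condition on Taylor coefficients. Polyanskiy, Rigollet, and Yao (2025) give a criterion based on the $L^1$ norm of the coupling's third derivative.

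Both criteria use a single coupling shape for all pairs. Under concept shift, each pair has its own coupling, and the optimum is not known in advance. Our theorem covers this case, needs no bound on that third derivative, holds in every dimension, and has an optimal constant. It does not contain the earlier criteria, which also cover some sharply peaked couplings.

*Borrowed techniques.* Testing a Hessian with sines and cosines of the phases, and comparing their first two circular moments, is standard in Kuramoto theory (Ling, Xu, and Bandeira 2019; Kassabov, Strogatz, and Townsend 2021). Our extremal configurations are the symmetric cluster states of Okuda (1993). The convergence proof adapts arguments of Absil, Mahony, and Andrews (2005) and Panageas, Piliouras, and Wang (2019).

## 2. Model Description

Inputs are uniform on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Inner products and norms of functions are those of $L^2$ under this probability measure. Client $i\in\{1,\dots,N\}$ has a real target $f_i\in H^1(\mathbb T^d)$, meaning that $f_i$ and its first derivatives are square integrable.

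### 2.1. Shift Encoders and a Shared Decoder

Client $i$ uses the encoder $\Phi_{\beta_i}(x)=x+\beta_i$. Write

$$u_i=f_i(\cdot-\beta_i),\qquad \bar u=\frac1N\sum_i u_i .$$

The shared decoder $g\in L^2$ and the encoders minimize

$$F(g,\beta)=\frac1N\sum_iF_i(g,\beta_i),\qquad F_i=\frac12\|g\circ\Phi_{\beta_i}-f_i\|^2=\frac12\|g-u_i\|^2. \tag{1}$$

This is objective (5) of Shi and Kontar (2023) with the encoders of their Section 3.2. The personalized decoder $\gamma_i$ minimizes $F_i(\gamma_i,\beta_i)+\lambda_1\|\gamma_i-g\|^2$, where $\lambda_1\ge0$.

A *common shift* adds the same vector to every $\beta_i$ and translates $g$ accordingly. It changes no prediction. We have

$$F(g,\beta)=\frac12\|g-\bar u\|^2+J(\beta),\qquad J(\beta)=\frac1{2N}\sum_i\|f_i\|^2-\frac12\|\bar u\|^2. \tag{2}$$

Since $\bar u$ is continuous in $\beta$, the local minimizers of $F$ are exactly the pairs $(\bar u,\beta)$ for which $\beta$ locally minimizes $J$. We call $\beta$ a *second-order point* if $\nabla J(\beta)=0$ and $\nabla^2J(\beta)\succeq0$.

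### 2.2. The Fundamental Share

Let $P$ be the orthogonal projection onto the span of $\cos x_a$ and $\sin x_a$, $a=1,\dots,d$. Let $\partial_\xi$ denote the derivative in direction $\xi$. The *fundamental share* of $f$ is

$$S(f)=\min_{\xi\ne0}\frac{\|\partial_\xi Pf\|^2}{\|\partial_\xi f\|^2},$$

with $S(f)=0$ if some numerator vanishes. In one dimension,

$$S(f)=\frac{|\hat f(1)|^2}{\sum_{k\ge1}k^2|\hat f(k)|^2}.$$

The share does not depend on phase, amplitude or offset. A sine wave has share one.

### 2.3. Training Algorithm

For training, we restrict the decoders to the real trigonometric polynomials with a fixed finite symmetric set of frequencies, including the fundamentals. Their weights are coordinates in an orthonormal basis. We replace each $f_i$ by its projection onto this space. This changes $F_i$ by a constant and cannot decrease $S(f_i)$.

We use Algorithms 1–3 of Shi and Kontar (2023) with stepsize $\eta_t=\eta_1/\sqrt t$. Round $t$ has three parts:

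1. Each client starts from $(g^t,\beta_i^t)$ and takes $E$ simultaneous gradient steps on $F_i$.
2. Each client takes $E$ gradient steps on its personalized objective, holding $(g^t,\beta_i^t)$ fixed.
3. The server averages the local copies of $g$.

## 3. Theoretical Analysis

We first describe the landscape of (1), then the behavior of the algorithm. Finally, we show that the constant cannot be improved.

### 3.1. Uniqueness of the Local Minimum

**Theorem 3.1.** *Let $N,d\ge1$, and suppose $S(f_i)>2/3$ for every client. Then:*

1. *$J$ has exactly one second-order point up to a common shift. In particular, every local minimizer of $F$ is global.*
2. *At this point, the kernel of $\nabla^2J$ consists only of common shifts.*
3. *In each coordinate, the fundamental amplitude of the optimal shared decoder is at least $0.92$ times the clients' average fundamental amplitude.*

No assumption relates one client to another. Amplitudes may differ by any factor, and each client may have its own infinite collection of overtones.

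More distorted targets can be handled by penalizing the decoder's overtones.

**Corollary 3.2.** *Suppose $S(f_i)\ge S_0>0$ for all $i$. If $\lambda\ge0$ and $\lambda>2/S_0-3$, then*

$$F(g,\beta)+\frac\lambda2\|g-Pg\|^2$$

*has exactly one local minimizer up to a common shift. If also $f_i=\alpha_if(\cdot+\theta_i)$ with $\alpha_i>0$, this minimizer has $\beta_i=\theta_i$ up to a common shift. For $0\le\lambda<2/S_0-3$, uniqueness can fail for every $N\ge3$.*

### 3.2. Convergence

**Theorem 3.3.** *In the setting of Section 2.3, suppose $S(f_i)>2/3$ for all $i$. Fix $E\ge1$ and $R>\max_i\|f_i\|$. There is $\bar\eta>0$ such that the following holds for each $0<\eta_1\le\bar\eta$.*

*For Lebesgue almost every $(g^1,\beta^1)$ with $\|g^1\|<R$, the iterates converge to a global minimizer $(g^\star,\beta^\star)$ of $F$. From any initial personalized decoders,*

$$\gamma_i^t\longrightarrow\frac{f_i(\cdot-\beta_i^\star)+2\lambda_1g^\star}{1+2\lambda_1}. \tag{3}$$

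*All these limits are approached at rate $O(e^{-c\sqrt t})$ for some $c>0$. The constants may depend on the problem, the algorithm's parameters and the initialization.*

Formula (3) extends the shrinkage formula that Shi and Kontar derived for sines, and the theorem shows that training reaches it. A useful fact in the proof is that every stationary point of (1) is an exact fixed point of a communication round, even under concept shift.

### 3.3. Sharpness of the Constant

**Theorem 3.4.** *Let $n\ge3$ divide both $N$ and $k$, and let $k^2b^2>1/2$. For arbitrary $\psi$ and $\theta_1,\dots,\theta_N$, set*

$$f(x)=\sqrt2\sum_{a=1}^d\big[\cos x_a+b\cos(kx_a+\psi)\big],\qquad f_i=f(\cdot+\theta_i).$$

*Then $S(f_i)=1/(1+k^2b^2)$ and $\min F=0$. Up to a common shift, $F$ has at least*

$$\frac{N!}{n\,((N/n)!)^n}$$

*strict local minimizers with $F=d/2$ and $Pg=0$. If the decoder space contains $f$ and $\eta_1$ is small enough, each of them attracts a nonempty open set of initializations, again up to a common shift.*

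Taking $n=N$ gives counterexamples for every $N\ge3$ and every share in $(0,2/3)$. Letting $k$ grow with $kb$ fixed makes these targets uniformly as close to pure sinusoids as we wish. The spurious shared decoders then tend to zero.

The worst-case transition is therefore abrupt. Above two-thirds, every locally optimal decoder keeps at least 92% of the average fundamental amplitude. Just below two-thirds, it may keep none.

## 4. Case Studies

The following examples are exact calculations with $d=1$.

*One overtone.* For $\cos x+b\cos(kx+\psi)$ with $k\ge3$, there are no spurious minima when $|b|<1/(k\sqrt2)$. They exist when $|b|>1/(k\sqrt2)$ and $k$ divides $N$. For $k=10$, the critical overtone has only 0.5% of the fundamental's power.

*Triangle waves.* If a triangle wave rises during a fraction $D$ of its period, its share is

$$\frac{2\sin^2(\pi D)}{\pi^2D(1-D)}.$$

For $1/3\le D\le2/3$, this is at least $27/(4\pi^2)>0.68$.

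*Saturated sensors.* A sine wave clipped at a fraction $h$ of its amplitude has share

$$\frac2\pi\left(\arcsin h+h\sqrt{1-h^2}\right),$$

which exceeds $0.71$ for $0.6\le h\le1$. Theorem 3.1 thus covers any population mixing these clipped sines and triangle waves, with arbitrary phases and nonzero amplitudes.

*Noisy samples.* Suppose the decoder has degree at most $K$, and each client observes a regular grid of more than $2K$ points. By discrete orthogonality, its empirical loss equals $F_i$ plus a constant, with $f_i$ replaced by its least-squares trigonometric fit. Theorems 3.1 and 3.3 therefore hold for the empirical objective whenever these fits have share above two-thirds. No noise model is needed.

## 5. Conclusion

For shift encoders with squared loss and uniform periodic inputs, two-thirds is the exact worst-case threshold on the fundamental share for excluding spurious minima of `PFL-DA`. Allowing concept shift does not change the constant.

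The condition is not necessary for every individual waveform, and our results do not cover neural parameterizations or irregular designs. It also remains open how much lower the threshold becomes if success is required only with high probability over random phases.

## Supplementary Materials

### A. Proof of Theorem 3.1

The Fourier series of $\langle u_i,u_j\rangle$, as a function of $\beta_i-\beta_j$, can be differentiated twice because $f_i,f_j\in H^1$. Hence $J$ is $C^2$. For $v=(v_1,\dots,v_N)\in(\mathbb R^d)^N$,

$$\frac{\partial J}{\partial\beta_{ia}}=\frac1N\langle\partial_au_i,\bar u\rangle,\qquad \nabla^2J[v,v]=\frac1{2N^2}\sum_{i,j}\langle\partial_{v_i-v_j}u_i,\partial_{v_i-v_j}u_j\rangle. \tag{4}$$

Decompose

$$u_i=\sqrt2\sum_a\alpha_{ia}\cos(x_a-\varphi_{ia})+\rho_i,\qquad P\rho_i=0.$$

Here $\alpha_{ia}>0$ is constant, and $\varphi_{ia}$ equals $\beta_{ia}$ plus a constant. We use the $\varphi_{ia}$ as coordinates. By hypothesis, there is $\varepsilon<1/2$ such that

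$$\|\partial_\xi\rho_i\|^2\le\varepsilon\sum_a\alpha_{ia}^2\xi_a^2\qquad\text{for all }i,\xi. \tag{5}$$

For each coordinate $a$, let $\mathbb E_a$ average over clients with weights proportional to $\alpha_{ia}$. Define the convex set

$$\mathcal C=\left\{\varphi\in\mathbb R^{N\times d}:\ |\varphi_{ia}|\le0.6\ \text{ and }\ \mathbb E_a\varphi_{\cdot a}^2\le0.09\ \text{ for all }i,a\right\}.$$

We show that every second-order point lies in $\mathcal C$ after a common shift, and that $J$ is convex there.

**Lemma A.1.** *After a common shift, every second-order point lies in $\mathcal C$ and satisfies $\mathbb E_a\cos\varphi_{\cdot a}>0.92$ for all $a$.*

*Proof.* Fix $a$ and drop it from the notation. In expressions with two client indices, $\mathbb E$ averages over both independently. Shift this coordinate so that $\mathbb Ee^{\mathrm i\varphi_i}=r\ge0$. Put

$$\sigma_i=\sin\varphi_i,\qquad s=\mathbb E\sigma_i^2,\qquad c_{ij}=\cos(\varphi_i-\varphi_j),\qquad q_i=\frac{\partial_a\rho_i}{\alpha_i},\qquad \bar q=\mathbb Eq_i .$$

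Let $p$ be $\mathbb E(\rho_i/\alpha_i)$ with all Fourier modes having $k_a=0$ removed. Then $\partial_ap=\bar q$. By Parseval's identity and (5),

$$\langle p,\bar q\rangle=0,\qquad \|p\|^2\le\|\bar q\|^2\le\varepsilon,\qquad \|q_i\|^2\le\varepsilon. \tag{6}$$

Applying (4) to variations in coordinate $a$ gives

$$r\sigma_i=-\langle q_i,p\rangle\quad\text{for all }i, \tag{7}$$

$$\mathbb E\big[(c_{ij}+\langle q_i,q_j\rangle)(v_i-v_j)^2\big]\ge0\quad\text{for all }v\in\mathbb R^N. \tag{8}$$

*Step 1: $r>1/2$.* The key point is that stationarity prevents the overtones of misaligned clients from being fully correlated. By (6) and (7),

$$r^2(\sigma_i-\sigma_j)^2=\langle q_i-q_j,p\rangle^2\le\tfrac12\|q_i-q_j\|^2.$$

Consequently,

$$\langle q_i,q_j\rangle\le\varepsilon-r^2(\sigma_i-\sigma_j)^2. \tag{9}$$

Add the two instances of (8) with $v_i=\cos\varphi_i$ and $v_i=\sin\varphi_i$. Their squared differences sum to $2(1-c_{ij})$, so (9) yields

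$$0\le\mathbb E\big[(c_{ij}+\varepsilon)(1-c_{ij})\big]-r^2\,\mathbb E\big[(\sigma_i-\sigma_j)^2(1-c_{ij})\big]. \tag{10}$$

We have $\mathbb Ec_{ij}=r^2$ and

$$\mathbb Ec_{ij}^2=\frac{1+|\mathbb Ee^{2\mathrm i\varphi_i}|^2}{2}\ge\frac{1+(1-2s)^2}{2}.$$

Since $\mathbb E\sigma_i=0$, we also have

$$\begin{aligned}\mathbb E\big[(\sigma_i-\sigma_j)^2(1-c_{ij})\big]&=2s-2r\,\mathbb E[\sigma_i^2\cos\varphi_i]+2\big|\mathbb E[\sigma_ie^{\mathrm i\varphi_i}]\big|^2\\&\ge2s(1-r+s).\end{aligned}$$

Substituting into (10) gives

$$(1-2s)^2+4r^2s(1-r+s)\le r^2-(1-2\varepsilon)(1-r^2). \tag{11}$$

Suppose $r\le1/2$. The right side of (11) is then strictly less than $r^2$. The left side is at least

$$4r^2(1-2s)^2+4r^2s\left(\tfrac12+s\right)=r^2(4-14s+20s^2)\ge r^2,$$

because $20s^2-14s+3$ has negative discriminant. This is a contradiction.

*Step 2: every $\cos\varphi_i$ is positive.* Take $v$ in (8) to be the indicator of client $i$, and add the positive term $j=i$. This gives $r\cos\varphi_i+\langle q_i,\bar q\rangle>0$. If $\cos\varphi_i\le0$, then (6), (7) and Bessel's inequality imply

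$$r^2\le\langle q_i,\bar q\rangle^2+\langle q_i,p\rangle^2\le\|q_i\|^2\|\bar q\|^2<\tfrac14 .$$

This contradicts Step 1.

*Step 3: concentration.* By (6) and (7),

$$r^2s=\mathbb E\langle q_i-\bar q,p\rangle^2\le(\varepsilon-\|\bar q\|^2)\|\bar q\|^2\le\tfrac1{16}.$$

By Step 2,

$$r=\mathbb E\cos\varphi_i\ge\mathbb E\cos^2\varphi_i=1-s\ge1-\frac1{16r^2}.$$

Starting from $r>1/2$, we obtain successively $r>3/4$, $r>8/9$, $s<81/1024$ and $r>0.92$.

Equation (7) now gives $|\sigma_i|<0.5/0.92<\sin0.6$. Together with Step 2, this lets us take $|\varphi_i|<0.6$. Finally,

$$\mathbb E\varphi_i^2\le\left(\frac{0.6}{\sin0.6}\right)^2s<1.13\cdot\frac{81}{1024}<0.09.$$

The coordinates can be shifted separately, so the lemma follows. ∎

**Lemma A.2.** *Let $\bar\alpha_a=N^{-1}\sum_i\alpha_{ia}$, and let $\operatorname{Var}_a$ denote variance under $\mathbb E_a$. Throughout $\mathcal C$,*

$$\nabla^2J[v,v]\ge0.02\sum_a\bar\alpha_a^2\operatorname{Var}_a(v_{\cdot a}).$$

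*Proof.* Fix $i,j$. The matrix $G$ with entries $G_{aa'}=\langle\partial_a\rho_i,\partial_{a'}\rho_j\rangle$ is symmetric, by Parseval's identity. Let $A_i=\operatorname{diag}(\alpha_{i1},\dots,\alpha_{id})$. By (5) and the Cauchy–Schwarz inequality, $\|A_i^{-1}GA_j^{-1}\|\le\varepsilon$.

The symmetric matrix $(A_iA_j)^{-1/2}G(A_iA_j)^{-1/2}$ is similar to $A_i^{-1}GA_j^{-1}$. Its eigenvalues therefore lie in $[-\varepsilon,\varepsilon]$, and so $G\succeq-\frac12A_iA_j$. By (4),

$$\nabla^2J[v,v]\ge\sum_a\frac{\bar\alpha_a^2}{2}\,\mathbb E_a\Big[\big(\cos(\varphi_{ia}-\varphi_{ja})-\tfrac12\big)(v_{ia}-v_{ja})^2\Big].$$

Fix $a$, drop it from the notation, and center $v$ so that $\mathbb Ev_i=0$. Then

$$\tfrac12\mathbb E\big[(c_{ij}-\tfrac12)(v_i-v_j)^2\big]=\mathbb E[v_i^2c_{ij}]-\big|\mathbb E[v_ie^{\mathrm i\varphi_i}]\big|^2-\tfrac12\mathbb Ev_i^2. \tag{12}$$

On $\mathcal C$, we have $\mathbb E\cos\varphi_j\ge0.955$ and $|\mathbb E\sin\varphi_j|\le0.3$. For each $i$, the average of $c_{ij}$ over $j$ is thus at least

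$$0.955\cos0.6-0.3\sin0.6>0.61.$$

Moreover,

$$\big|\mathbb E[v_ie^{\mathrm i\varphi_i}]\big|^2=\big|\mathbb E[v_i(e^{\mathrm i\varphi_i}-1)]\big|^2\le0.09\,\mathbb Ev_i^2.$$

So (12) is at least $(0.61-0.09-0.5)\mathbb Ev_i^2$, as required. ∎

By compactness, $J$ has a global minimizer, which is a second-order point. Take any two second-order points and shift each into $\mathcal C$. The derivative of $J$ along the segment joining them vanishes at both ends. By Lemma A.2, this derivative is strictly increasing unless the endpoints differ by a common shift. This proves part 1.

Part 2 follows from Lemma A.2. The decoder's fundamental amplitude in coordinate $a$ is $\bar\alpha_a|\mathbb E_ae^{\mathrm i\varphi_{\cdot a}}|$, so part 3 follows from Lemma A.1. ∎

### B. Proof of Theorem 3.3

Write $z=(g,\beta)$, and use the metric $\|dz\|^2=\|dg\|^2+N^{-1}\sum_i|d\beta_i|^2$. In this metric,

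$$\nabla F=(g-\bar u,\zeta_1,\dots,\zeta_N),\qquad \zeta_i=\langle g,\nabla_xu_i\rangle\in\mathbb R^d.$$

Let $M_\eta$ be the map given by one round. For $\eta\le1$, each decoder update is a convex combination, so the set $\{\|g\|<R\}$ is invariant. The estimates in Step 1 are uniform on its compact closure.

*Step 1: descent.* Let a superscript $q$ denote the local step. Since $\langle u_i,\nabla_xu_i\rangle=0$,

$$\zeta_i^{q+1}=\big\langle(1-\eta)g_i^q+\eta u_i^q,\ \nabla_xu_i^{q+1}\big\rangle=(1-\eta)\zeta_i^q+O(\eta|\zeta_i^q|).$$

It follows that

$$\beta_i^q=\beta_i-q\eta\zeta_i+O(\eta^2|\zeta_i|),\qquad g_i^E=g-\big[1-(1-\eta)^E\big](g-u_i)+O(\eta^2|\zeta_i|).$$

Averaging the decoders gives

$$M_\eta(z)=z-E\eta\nabla F(z)+O\big(\eta^2\|\nabla F(z)\|\big).$$

For sufficiently small $\bar\eta$ and all $\eta\le\bar\eta$, Taylor's theorem now gives

$$F(M_\eta z)\le F(z)-\frac{E\eta}{2}\|\nabla F(z)\|^2,\qquad \|M_\eta z-z\|\le2E\eta\|\nabla F(z)\|. \tag{13}$$

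Smoothness in $(z,\eta)$ also gives

$$DM_\eta=I-E\eta\nabla^2F+O(\eta^2). \tag{14}$$

After decreasing $\bar\eta$, every $M_\eta$ is therefore a local diffeomorphism on $\{\|g\|<R\}$.

*Step 2: convergence to a stationary point.* By (13), $F(z^t)$ decreases to a limit $F_\infty$. Put $e_t=F(z^t)-F_\infty$. If some $e_t$ is zero, the sequence is constant from then on.

Otherwise, we use the Łojasiewicz inequality: near any point $z^\circ$, a real analytic function satisfies $|F(z)-F(z^\circ)|^\kappa\le C\|\nabla F(z)\|$ for some $\kappa\in(0,1)$ and $C>0$ (see Absil, Mahony, and Andrews 2005). Covering the compact set of accumulation points gives $e_t^\kappa\le C\|\nabla F(z^t)\|$ for all large $t$. By (13) and concavity,

$$\|z^{t+1}-z^t\|\le\frac{4(e_t-e_{t+1})}{\|\nabla F(z^t)\|}\le\frac{4C}{1-\kappa}\big(e_t^{1-\kappa}-e_{t+1}^{1-\kappa}\big).$$

Thus $z^t$ converges. Its limit is stationary, because $\sum_t\eta_t\|\nabla F(z^t)\|^2<\infty$ while $\sum_t\eta_t=\infty$.

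*Step 3: avoidance of saddles.* Let $z^\circ$ be a stationary point whose Hessian $H$ has a negative eigenvalue. Let $U$ be the span of its negative eigenspaces, on which $H\preceq-\mu I$ for some $\mu>0$, and let $V=U^\perp$. By (14), there are an open ball $B$ around $z^\circ$ and a time $t^\circ$ such that, on $B$ and for $t\ge t^\circ$,

$$DM_{\eta_t}=I-E\eta_t(H+\Delta),\qquad \|\Delta\|\le\mu/8,\qquad E\eta_t\|H\|\le1.$$

Consider two trajectories that stay in $B$ from some time $t\ge t^\circ$ onward. Suppose their difference $\delta\neq0$ satisfies $\|\delta_V\|\le\|\delta_U\|$. After one round,

$$\|\delta_U^+\|\ge\left(1+\tfrac34E\eta_t\mu\right)\|\delta_U\|,\qquad \|\delta_V^+\|\le\left(1+\tfrac14E\eta_t\mu\right)\|\delta_U\|.$$

The inequality $\|\delta_V\|\le\|\delta_U\|$ persists, and $\|\delta_U\|$ tends to infinity. This is impossible in $B$.

For each $t\ge t^\circ$, the states that stay in $B$ from time $t$ onward therefore form a Lipschitz graph over a subset of $V$. This graph has measure zero, and so does its preimage under the earlier rounds, which are local diffeomorphisms. Countably many such balls cover all the saddles. Hence, for almost every initialization, the limit has a positive semidefinite Hessian.

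Since $J(\beta)=F(\bar u(\beta),\beta)$, the limiting $\beta$ is a second-order point of $J$. By Theorem 3.1, the limit is a global minimizer.

*Step 4: rates.* By (2) and part 2 of Theorem 3.1, the Hessian of $F$ is positive definite transversally to the orbit of minimizers. Near that orbit, $F-\min F$ is therefore comparable to $\|\nabla F\|^2$. The first bound in (13) gives $e_{t+1}\le(1-c\eta_t)e_t$ for large $t$. Summing the second bound gives $\|z^t-z^\star\|=O(e^{-c'\sqrt t})$.

In round $t$, the personalized update multiplies the difference between $\gamma_i$ and $(u_i^t+2\lambda_1g^t)/(1+2\lambda_1)$ by $[1-\eta_t(1+2\lambda_1)]^E$. This target converges at the rate just obtained. Solving the linear recursion proves (3) and its rate, possibly with a smaller exponent. ∎

### C. Proof of Theorem 3.4

We have $\|\partial_\xi Pf\|^2=|\xi|^2$ and $\|\partial_\xi f\|^2=(1+k^2b^2)|\xi|^2$, which gives the share. Taking $g=f$ and $\beta_i=\theta_i$ gives $F=0$. Since $J$ is a sum of one-dimensional objectives, it suffices to construct the local minimizers for $d=1$.

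Put $\varphi_i=\beta_i-\theta_i$, and assign $N/n$ clients to each phase $2\pi l/n$, $l=0,\dots,n-1$. The fundamentals cancel and the overtones coincide, so

$$\bar u=\sqrt2\,b\cos(kx+\psi).$$

By (4), this point is stationary. It has $F=1/2$ and $P\bar u=0$.

Because $n\ge3$, the vectors $(\sqrt2\cos\varphi_i)_i$ and $(\sqrt2\sin\varphi_i)_i$ are orthonormal under the uniform average $\mathbb E$. For $\mathbb Ev_i=0$, equation (4) and Bessel's inequality give

$$\nabla^2J[v,v]=k^2b^2\,\mathbb Ev_i^2-\big|\mathbb E[v_ie^{\mathrm i\varphi_i}]\big|^2\ge\left(k^2b^2-\tfrac12\right)\mathbb Ev_i^2.$$

The point is therefore a nondegenerate local minimum up to a common shift. There are $N!/((N/n)!)^n$ assignments, and common shifts identify them in groups of $n$.

It remains to prove attraction, for any $d$. Let $\mathcal O$ be one of these orbits of minimizers of $F$. In a neighborhood of $\mathcal O$, there are no other stationary points, and

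$$F-d/2\ge c\operatorname{dist}(z,\mathcal O)^2,\qquad \|\nabla F\|\le C\operatorname{dist}(z,\mathcal O).$$

Steps 1 and 2 of Section B did not use the share condition. For small $\delta$, consider the open set

$$\{z:\operatorname{dist}(z,\mathcal O)<\delta,\ F(z)<d/2+c\delta^2\}.$$

By (13), a round starting in this set stays in the neighborhood and does not increase $F$. The quadratic lower bound then places it in the same set. By Step 2, the iterates converge to a point of $\mathcal O$. ∎

### D. Proof of Corollary 3.2

The penalized objective is a strictly convex quadratic in $g$, minimized at $P\bar u+(I-P)\bar u/(1+\lambda)$. Eliminating $g$ leaves, up to a constant,

$$-\frac12\|P\bar u\|^2-\frac{\|(I-P)\bar u\|^2}{2(1+\lambda)}.$$

Up to a constant, this is $J$ for the targets $Pf_i+(I-P)f_i/\sqrt{1+\lambda}$. Their shares exceed $2/3$ whenever

$$\frac{1-S_0}{S_0(1+\lambda)}<\frac12,$$

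which is the condition $\lambda>2/S_0-3$. Theorem 3.1 gives uniqueness.

If the targets are positive multiples of shifts of one function, the same is true of the modified targets. By the triangle inequality, exact alignment maximizes the norm of their average, so it is the unique minimizer up to a common shift.

Finally, suppose $0\le\lambda<2/S_0-3$. Take targets of the form in Theorem 3.4 with $n=k=N$ and $k^2b^2=(1-S_0)/S_0$. Their modified overtones satisfy $k^2b^2/(1+\lambda)>1/2$, so that theorem gives spurious local minima. ∎
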